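# Imitating a voting rule by majority, and the price of narrow margins

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must a committee be if its pairwise majorities are to reproduce the decisions of another body? Fix a neutral rule that decides each pair of alternatives from the strict preferences of finitely many voters on that pair, and that does not always declare a tie. We prove that its outcomes on $n$ alternatives need $\Theta((\log n)^{d-1})$ majority voters, both in the worst case and for almost all profiles, where $d$ is the least degree of a polynomial whose sign is the rule. Among these rules, a bounded committee therefore suffices exactly for the weighted majority rules. The same method determines the price of narrow majorities. For odd $M\le k$ and $n\ge(2k/M)^{7M}$, a tournament that $k$ voters produce with margins at most $M$ needs, in the worst case, $(\Theta(k\log n/M^2))^M/\log n$ voters when every margin must equal one. This disproves, for every odd $k\ge3$, the conjecture of Chindelevitch and Harutyunyan that $k+2$ voters suffice. We also prove their conjecture that the margin hierarchy is strict, and determine all inclusions among its classes.

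**Keywords:** majority voting; tournaments; McGarvey's theorem; majority dimension; unit margin; threshold degree

## 1. Introduction

Consider a set $V$ of $n$ alternatives and a *profile* on it, that is, a list of linear orders of $V$, one for each voter. Simple majority draws an arc $x\to y$ when more voters prefer $x$ to $y$ than $y$ to $x$. By the theorem of McGarvey (1953), every oriented graph arises in this way. Majority voting can thus imitate any other procedure: whatever an electoral college or a two-thirds rule decides, some electorate reaches the same decisions by simple majority. This paper determines how large that electorate has to be.

The question has content even when the procedure being imitated is majority itself, provided we restrict the margins. Chindelevitch and Harutyunyan (2026b) found that five voters can produce the Paley tournament on nineteen vertices, but not with all votes split three to two. Seven voters can produce it with all votes split four to three. They conjectured that two additional voters are always enough to make every majority as narrow as possible. They also asked whether five voters ever need a unanimous vote.

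We show that no fixed number of additional voters is enough, and that unanimous votes can be unavoidable. Making all the majorities of three voters narrow can take a committee of order $\log^2n$, and for five voters the order is $\log^4n$. Both orders are exact. They are instances of a general law, in which the exponent is one less than the degree of the rule being imitated.

We now fix the notation. Logarithms are to base $2$. For a linear order $\sigma$, let $G_\sigma(x,y)$ be $1$ if $\sigma$ ranks $x$ above $y$, $-1$ if it ranks $x$ below $y$, and $0$ if $x=y$. The *margin matrix* of a profile is the sum $S$ of these matrices over its voters. We identify an oriented graph $D$ with its skew-symmetric matrix of entries $0,\pm1$. A profile is a *witness* for $D$ if $\operatorname{sgn}S=D$; in particular, non-adjacent pairs must be tied. The *margin* of an arc $x\to y$ is $S(x,y)$.

For odd $M\le k$, let $\mathcal I_{k,M}$ be the class of tournaments having a $k$-voter witness with all margins at most $M$. The members of $\mathcal I_{k,k}$ are called *$k$-inducible*, and the case $M=1$ is called *unit margin*. Adding an order together with its reverse changes no margin, and we call this *padding*. The two conjectures are as follows.

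**Strictness conjecture** (Chindelevitch and Harutyunyan 2026a, Conjecture 8.1). *For odd $k$, all the inclusions $\mathcal I_{k,1}\subseteq\mathcal I_{k,3}\subseteq\dots\subseteq\mathcal I_{k,k}$ are strict.*

**Two-voter conjecture** (Chindelevitch and Harutyunyan 2026b, Conjecture 3). *For odd $k$, we have $\mathcal I_{k,k}\subseteq\mathcal I_{k+2,1}$.*

Write $\operatorname{um}(T)$ for the least number of voters in a unit-margin witness for $T$. Let $U(k,M,n)$ be its maximum over the $n$-vertex tournaments in $\mathcal I_{k,M}$. The second conjecture says that $U(k,k,n)\le k+2$.

### 1.1 Rules and their degrees

A profile $(\pi_1,\dots,\pi_k)$ gives each ordered pair of distinct alternatives a *vote vector*
$$z(x,y)=\big(G_{\pi_1}(x,y),\dots,G_{\pi_k}(x,y)\big)\in\{\pm1\}^k.$$
A *rule* is a function $f:\{\pm1\}^k\to\{-1,0,1\}$, not identically zero, with $f(-z)=-f(z)$. Its *outcome* on the profile is the oriented graph $D(x,y)=f(z(x,y))$. These are the non-trivial aggregation rules that are neutral and independent of irrelevant alternatives. We write $\mathrm{Maj}_k$ for simple majority. A rule is a *weighted majority rule* if $f(z)=\operatorname{sgn}\sum_iw_iz_i$ for some real weights, of either sign.

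For $1\le\rho\le\infty$, a witness has *spread at most $\rho$* if the margins of any two arcs are within a factor $\rho$ of each other. Let $\dim_\rho(D)$ be the least number of voters in such a witness. Then $\dim_\infty$ is the usual *majority dimension*, while $\dim_1$ asks for equal margins on all arcs.

Correspondingly, let $\deg_\rho(f)$ be the least degree of a real polynomial $p$ such that, on $\{\pm1\}^k$,
$$p(z)=0\ \text{ where } f(z)=0,\qquad 1\le f(z)p(z)\le\rho\ \text{ elsewhere.}\tag{1}$$
Thus $\deg_1(f)$ is the degree of $f$ as a multilinear polynomial, and $\deg_\infty(f)$ is its *threshold degree*. If $p$ satisfies (1), so does $(p(z)-p(-z))/2$. Hence $\deg_\rho(f)$ is always odd.

A statement holds for *almost all profiles* if its probability tends to $1$ as $n\to\infty$, when the $k$ orders are independent and uniformly random.

### 1.2 Why additional voters help so little

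Suppose that each member of the imitating committee could only copy or reverse one of the original voters. Its margins would then be linear functions of the vote vector. Only weighted majority rules could be imitated, and any imitation of $\mathrm{Maj}_k$, for odd $k$, would give unanimous pairs a margin of at least $k$.

An imitating voter is of course free to use any ranking. We show that this freedom is worth little. Under a suitable distribution on pairs, the correlation of any ranking with a product of $j$ original votes is $O((\log n)^{1-j})$. A rule of degree $d$ needs a constant amount of such correlation for some $j\ge d$, and the committee has to collect it one voter at a time. A divide-and-conquer construction collects it at the same rate.

### 1.3 Contributions

1. **The degree of a rule determines the number of voters** (Section 3.1). For a fixed rule $f$ and fixed $\rho$, the outcomes of $f$ have $\dim_\rho=\Theta((\log n)^{\deg_\rho(f)-1})$, in the worst case and for almost all profiles.

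2. **Only weighted majority rules can be imitated by a bounded committee** (Section 3.2). Every other rule needs $\Omega(\log^2n)$ voters. We compute the exponent for every supermajority rule, and hence for partial orders of any fixed dimension.

3. **The two-voter conjecture fails for every odd $k\ge3$** (Section 3.3). For $n\ge(2k/M)^{7M}$ we prove that
$$U(k,M,n)=\frac1{\log n}\left(\Theta\Big(\frac{k\log n}{M^2}\Big)\right)^{M},$$
with absolute implied constants.

4. **The strictness conjecture holds** (Section 3.4). More precisely, $\mathcal I_{k,M}\subseteq\mathcal I_{k',M'}$ if and only if $k\le k'$ and $M\le M'$. The case $\mathcal I_{5,3}\ne\mathcal I_{5,5}$ answers Open problem 2 of Chindelevitch and Harutyunyan (2026b).

5. **Unit margin can require exponentially many more voters** (Section 3.5). For infinitely many $n$, some tournament produced by $O(\log n)$ voters needs $\Omega(\sqrt n/\log^2n)$ voters at unit margin.

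### 1.4 Related work

The worst case over all tournaments is $\Theta(n/\log n)$ voters (Stearns 1959; Erdős and Moser 1964). The lower bound there comes from counting. For the outcomes of a fixed rule, which number at most $(n!)^k$, that count gives only a constant. Bachmeier et al. (2019) study digraphs of small majority dimension, and Brandt and Frank (2026) prove that recognizing $k$-inducible digraphs is NP-complete for every $k\ge3$. Taylor and Zwicker (1992) give a different characterization of weighted voting, through trades between coalitions.

The closest work is that of Chindelevitch and Harutyunyan (2026a, b). They introduced the classes $\mathcal I_{k,M}$ and established $\mathcal I_{3,1}\ne\mathcal I_{3,3}$ and $\mathcal I_{5,1}\ne\mathcal I_{5,3}$ by computation.

Our tools come from several sources. The dyadic estimate of Lemma 2.1, and its tightness on the Hilbert matrix, belong to the theory of triangular truncation (Kwapień and Pełczyński 1970). The same splitting is applied to rankings by Alon and Spencer (2016, Section 9.1). Matoušek, Nikolov and Talwar (2020) use tensor powers of triangular matrices in discrepancy theory. Turning polynomial degree into a lower bound for a composed matrix is an idea from communication complexity (Shi and Zhu 2009; Lee and Zhang 2010; Sherstov 2011). The upper bounds combine McGarvey's cancelling pairs of voters with the recursion of Bentley (1980). Our contribution is to show that, for sums of linear orders, these methods give matching bounds.

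Unboundedness alone could also be deduced from the theorem of Fishburn and Graham (1993) that every ordering of a large grid is lexicographic on a subgrid. That route gives far weaker estimates.

Section 2 proves the basic estimates and Section 3 the results. Section 4 discusses what remains open. Appendix A supplies one construction used in Section 3.3.

## 2. Preliminaries

We write $\|W\|$ for the operator norm of a matrix. We put $\langle W,G\rangle=\sum W(x,y)G(x,y)$, summing over the rows and columns of $W$. Every function $g$ on $\{\pm1\}^k$ has a unique expansion
$$g(z)=\sum_{I\subseteq[k]}\hat g(I)\prod_{i\in I}z_i,$$
and $\hat g(I)$ is the mean of $g(z)\prod_{i\in I}z_i$.

For odd $k$, the last voter changes $\mathrm{Maj}_k$ exactly when the others are tied, and the product of their votes is the same at every tie. Therefore
$$\big|\widehat{\mathrm{Maj}}_k([k])\big|=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1k.\tag{2}$$
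In particular, $\deg_1(\mathrm{Maj}_k)=k$.

### 2.1 One order against a test matrix

**Lemma 2.1 (dyadic bound).** *Let $\sigma$ be a linear order on $V$, let $X,Y\subseteq V$ satisfy $|X\cup Y|\le2^\ell$ for an integer $\ell$, and let $W$ be a real $X\times Y$ matrix. Then*
$$|\langle W,G_\sigma\rangle|\le\ell\,\|W\|\sqrt{|X||Y|}.$$

*Proof.* Label $X\cup Y$ with distinct binary strings of length $\ell$ whose lexicographic order is $\sigma$. For a non-empty string $w$, let $X_w$ and $Y_w$ consist of the elements of $X$ and $Y$ whose labels begin with $w$. Let $w'$ be $w$ with its last bit changed.

The pairs whose labels first differ in position $t$ form the rectangles $X_w\times Y_{w'}$ with $|w|=t$, and $G_\sigma$ is constant on each rectangle. By Cauchy–Schwarz, their contribution has absolute value at most
$$\|W\|\sum_{|w|=t}\sqrt{|X_w||Y_{w'}|}\le\|W\|\sqrt{|X||Y|}.$$
Sum over $t=1,\dots,\ell$. $\blacksquare$

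For $m=2^L$ with $L\ge1$, let $H$ be the $m\times m$ matrix with $H(a,b)=1/(a-b)$ for $a\ne b$ and zero diagonal. Hilbert's inequality (Schur 1911) gives $\|H\|<4$ for every $m$. On the other hand,
$$Z:=\sum_{a,b}|H(a,b)|=2m\sum_{j=2}^m\frac1j\ \ge\ mL.\tag{3}$$

### 2.2 Every ranking is nearly linear

A *grid of side $m$* in a $k$-voter profile is a family of distinct alternatives $v_a$, for $a\in[m]^k$, such that voter $i$ ranks $v_a$ above $v_b$ whenever $a_i>b_i$.

Given a grid of side $m=2^L$, draw $a,b\in[m]^k$ by choosing the $k$ pairs $(a_i,b_i)$ independently, with probabilities $|H(a_i,b_i)|/Z$. Then $a_i\ne b_i$ for all $i$. The vote vector $z=z(v_a,v_b)$ has coordinates $\operatorname{sgn}(a_i-b_i)$ and is uniform on $\{\pm1\}^k$. For an arbitrary linear order $\sigma$ on $V$, put
$$g_\sigma(z)=\mathbb E\big[G_\sigma(v_a,v_b)\mid z\big].$$

**Lemma 2.2 (near-linearity).** *For every $\sigma$ and every $I\subseteq[k]$ of size $j\ge1$,*
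$$|\hat g_\sigma(I)|\le8^jL^{1-j}.$$

*Proof.* We have $\hat g_\sigma(I)=\mathbb E[G_\sigma(v_a,v_b)\prod_{i\in I}z_i]$. Condition on $(a_i,b_i)$ for all $i\notin I$. The conditional expectation is
$$Z^{-j}\sum_{a_I,\,b_I\in[m]^I}\ \prod_{i\in I}H(a_i,b_i)\;G_\sigma(v_a,v_b).$$
Here $v_a$ and $v_b$ each range over $m^j$ alternatives, so at most $2^{jL+1}$ alternatives occur. The test matrix is $H^{\otimes j}$, which has norm at most $4^j$. By Lemma 2.1 and (3), the expression has absolute value at most
$$\frac{(jL+1)\,4^jm^j}{(mL)^j}\le2j\,4^jL^{1-j}\le8^jL^{1-j}.$$
Now average over the conditioning. $\blacksquare$

### 2.3 Building unanimity from pairs of voters

A *layer* is a set of ordered pairs $\bigcup_rX_r\times Y_r$ in which the sets $X_1,Y_1,X_2,Y_2,\dots$ are pairwise disjoint.

**Lemma 2.3 (two voters per layer).** *Let $\Lambda$ be a layer and $\sigma$ a linear order. There are two voters who both prefer $x$ to $y$ whenever $(x,y)\in\Lambda$ and $G_\sigma(x,y)=1$, and who disagree on every other pair of alternatives.*

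*Proof.* Partition $V$ into the blocks $X_r\cup Y_r$ and singletons. The two voters list the blocks in opposite orders. Inside $X_r\cup Y_r$, the first voter follows $\sigma$. The second puts $X_r$ above $Y_r$, and orders each of these two sets by the reverse of $\sigma$. The voters cancel between blocks, inside $X_r$ and inside $Y_r$. On $(x,y)\in X_r\times Y_r$ their margin is $G_\sigma(x,y)+1$. $\blacksquare$

For a coalition $I\subseteq[k]$, define
$$A_I(z)=\prod_{i\in I}\frac{1+z_i}2,\qquad P_I(z)=A_I(z)-A_I(-z).$$
For non-empty $I$, the function $P_I$ is the common vote of $I$ when $I$ is unanimous, and is $0$ otherwise. Also $P_\emptyset=0$.

**Lemma 2.4 (unanimity).** *Consider a profile on at most $2^\ell$ alternatives, where $\ell\ge1$, and a coalition $I$ of size $j\ge1$. Each of the matrices $\pm2P_I(z(x,y))$ is the margin matrix of at most $2\binom{\ell+j-2}{j-1}$ voters.*

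*Proof.* Reversing all voters changes the sign, so we treat the plus sign. Take $I=[j]$. For $j=1$, use $\pi_1$ twice.

For $h\ge1$, let $Q_h$ be the set of pairs $(x,y)$ such that each of $\pi_1,\dots,\pi_h$ ranks $x$ above $y$. We claim that $Q_h$ is a disjoint union of at most $\binom{\ell+h-1}h$ layers. We use induction on $\ell+h$, allowing $\ell=0$, where there are no pairs.

For $\ell\ge1$, cut $\pi_h$ into a top part $X$ and a bottom part $Y$, each of size at most $2^{\ell-1}$. The union of a layer inside $X$ and a layer inside $Y$ is a layer. So $\binom{\ell+h-2}h$ layers suffice for the pairs of $Q_h$ inside the two parts.

The remaining pairs lie in $X\times Y$. If $h=1$, they form one layer. If $h>1$, they form $Q_{h-1}\cap(X\times Y)$, and intersecting a layer with $X\times Y$ gives a layer. In both cases $\binom{\ell+h-2}{h-1}$ layers suffice. Pascal's identity proves the claim.

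For $j\ge2$, apply Lemma 2.3 with $\sigma=\pi_j$ to each layer of $Q_{j-1}$. The resulting margins add up to $2P_I$. $\blacksquare$

## 3. Results

### 3.1 The degree determines the number of voters

**Theorem 3.1.** *Let $f$ be a rule for $k$ voters, let $1\le\rho\le\infty$, and put $d=\deg_\rho(f)$. There are constants $c,C>0$, depending only on $f$ and $\rho$, with the following properties.*

*(a) Every outcome $D$ of $f$ on $n\ge2$ alternatives has $\dim_\rho(D)\le C(\log n)^{d-1}$.*

*(b) Let $D$ be the outcome of a uniformly random profile on $n\ge4^k$ alternatives. With probability at least $1-\sqrt n\,e^{-\sqrt n}$, every witness for $D$ with spread at most $\rho$, $K$ voters and least arc margin $\mu$ satisfies*
$$K\ge c\,\mu\,(\log n)^{d-1}.$$
*In particular, $\dim_\rho(D)\ge c(\log n)^{d-1}$.*

*Proof.* (a) Minimize the upper bound in (1) over polynomials of degree at most $d$. This is a feasible linear program with rational data, bounded below by $1$, so it has a rational optimal solution. Taking its odd part gives an odd rational polynomial $p$ of degree at most $d$ that satisfies (1).

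The functions $A_I$ with $|I|\le d$ span the polynomials of degree at most $d$ on $\{\pm1\}^k$, over the rationals. Hence there are a positive integer $N$ and integers $c_I$ such that $Np=\sum_{|I|\le d}c_IA_I$. Since $p$ is odd,
$$4Np=\sum_{1\le|I|\le d}c_I\cdot2P_I.$$
For each $I$, take $|c_I|$ copies of the profile in Lemma 2.4, with the sign of $c_I$ and with $\ell=\lceil\log n\rceil$. The combined margin matrix is $4Np(z(x,y))$. This is a witness of spread at most $\rho$, with $O((\log n)^{d-1})$ voters.

(b) Generate the profile by giving the alternatives independent uniform points of $[0,1]^k$, with voter $i$ preferring a larger $i$th coordinate. Put
$$L=\Big\lfloor\frac{\log n}{2k}\Big\rfloor\ge\frac{\log n}{4k},\qquad m=2^L.$$
Cut the cube into $m^k\le\sqrt n$ equal subcubes. The probability that some subcube is empty is at most $\sqrt n\,e^{-\sqrt n}$. If none is empty, choosing one alternative from each gives a grid of side $m$. We prove the bound for every profile containing such a grid.

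The functions satisfying (1) form a polyhedron. Its image under $p\mapsto(\hat p(I))_{|I|\ge d}$ is again a polyhedron, and is therefore closed. By the definition of $d$, this image does not contain $0$. So there is $\delta=\delta(f,\rho)>0$ such that every $p$ satisfying (1) has $|\hat p(I)|\ge\delta$ for some $I$ with $|I|\ge d$.

Let $\sigma_1,\dots,\sigma_K$ be a witness as in the statement, with margin matrix $S$. Put
$$p(z)=\frac1\mu\sum_{r=1}^Kg_{\sigma_r}(z)=\mathbb E\Big[\frac{S(v_a,v_b)}\mu\ \Big|\ z\Big].$$
On a pair with vote vector $z$, we have $S=0$ if $f(z)=0$, and $1\le f(z)S/\mu\le\rho$ otherwise. These conditions are preserved by averaging, so $p$ satisfies (1). Lemma 2.2 now gives
$$\delta\le\frac K\mu\,8^kL^{1-d},$$
which is the required bound. $\blacksquare$

### 3.2 Only weighted majority rules have bounded committees

The *predictability* $\alpha^*(T)$ of a tournament is the largest share of the voters that some electorate can give to all its arcs at once (Shepardson and Tovey 2009). In the notation of Theorem 3.1, it is the maximum of $\frac12+\frac\mu{2K}$ over all witnesses.

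**Corollary 3.2.** *The outcomes of a rule $f$ have bounded majority dimension if and only if $f$ is a weighted majority rule. For any other rule, the majority dimension is $\Omega(\log^2n)$ for almost all profiles. If $f$ never declares a tie, then for almost all profiles its outcome has predictability*
$$\tfrac12+\Theta\big((\log n)^{1-\deg_\infty(f)}\big).$$

*Proof.* The weighted majority rules are those with $\deg_\infty(f)=1$. Every other rule has $\deg_\infty(f)\ge3$, because the degree is odd. Apply Theorem 3.1 with $\rho=\infty$. For the last statement, part (a) bounds the best ratio $\mu/K$ from below, and part (b) bounds it from above. $\blacksquare$

For example, consider an electoral college with an odd number $r\ge3$ of districts, each with three voters. The sum of the district majorities is a cubic polynomial whose sign is the rule. If the rule were weighted, averaging the weights over its symmetries would make it simple majority. But $r+1$ of the $3r$ voters can win. Its outcomes therefore need $\Theta(\log^2n)$ voters. So no direct electorate of fixed size can reproduce all the decisions of nine voters in three districts.

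**Corollary 3.3.** *Fix integers $k/2<q\le k$. Draw $x\to y$ when at least $q$ of the $k$ voters prefer $x$ to $y$, and leave all other pairs tied. The largest majority dimension of an outcome is $\Theta((\log n)^{d-1})$, where $d$ is the largest odd integer not exceeding $2q-k$.*

*Proof.* Put $s=\sum_iz_i$. The rule ties at $b=2q-k-1$ values of $s$, placed symmetrically about $0$. Averaging a polynomial that satisfies (1) over the permutations of the voters gives a non-zero polynomial in $s$, of no larger degree, vanishing at these values. Hence the threshold degree is at least $b$, and it is odd.

Conversely, take the product of $s-s_0$ over the tied values $s_0$, and multiply it by $s$ if $b$ is even. The sign of this polynomial is the rule. Apply Theorem 3.1. $\blacksquare$

For $q=k$, the outcomes are the partial orders of dimension at most $k$ (Dushnik and Miller 1941). Two voters produce every partial order of dimension two. For dimensions three and four, the worst case is $\Theta(\log^2n)$ voters.

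### 3.3 The price of unit margin

**Theorem 3.4.** *Let $M\le k$ be odd positive integers, and let $n\ge(2k/M)^{7M}$. Then*
$$\frac1{\log n}\left(\frac{k\log n}{816\,M^2}\right)^M\ \le\ U(k,M,n)\ \le\ \frac1{\log n}\left(\frac{240\,k\log n}{M^2}\right)^M.$$
*In particular, for fixed odd $k$ we have $U(k,k,n)=\Theta((\log n)^{k-1})$, and the two-voter conjecture is false for every odd $k\ge3$.*

The upper bound comes from an estimate that holds at every order.

**Lemma 3.5 (removing excess margin).** *If $T\in\mathcal I_{k,M}$ has $n\ge2$ vertices and $\ell=\lceil\log n\rceil$, then*
$$\operatorname{um}(T)\le k+M\,2^{M+1}\binom{2k}M\binom{\ell+M-2}{M-1}.$$

*Proof.* Take a $k$-voter witness with margins at most $M$, and let $S$ be its margin matrix. Let $t$ be the number of its voters who prefer $x$ to $y$. Both $t$ and $k-t$ lie in $\{a,\dots,a+M\}$, where $a=(k-M)/2$. On this set, define $\phi(t)=\max\{0,\,t-(k+1)/2\}$. Since $S(x,y)=2t-k$,
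$$T(x,y)=S(x,y)-2\big(\phi(t)-\phi(k-t)\big).\tag{4}$$

Newton interpolation gives $\phi(t)=\sum_{j=0}^Mb_j\binom{t-a}j$, where $b_j$ is the $j$th forward difference of $\phi$ at $a$. These coefficients are integers, and $|b_j|\le2^{j-1}M$ because $0\le\phi\le M/2$. Moreover,
$$\binom{t-a}j=\sum_{i=0}^j\binom{-a}{j-i}\binom ti,\qquad\binom ti=\sum_{|I|=i}A_I(z(x,y)).$$
Since $a+M\le k$, we have $\big|\binom{-a}{j-i}\big|\le\binom k{j-i}$. Thus $\phi(t)=\sum_{|I|\le M}c_IA_I(z(x,y))$ for integers $c_I$, independent of the pair, with
$$\sum_I|c_I|\le\sum_{j=0}^M2^{j-1}M\sum_{i=0}^j\binom k{j-i}\binom ki=\sum_{j=0}^M2^{j-1}M\binom{2k}j\le M\,2^M\binom{2k}M.$$

Applying this expansion to both $(x,y)$ and $(y,x)$ turns (4) into $T=S-\sum_Ic_I\cdot2P_I$. By Lemma 2.4, each copy of $\pm2P_I$ costs at most $2\binom{\ell+M-2}{M-1}$ additional voters. $\blacksquare$

For the lower bound, let $\nu(B)$ be the mean singular value of an $N$-vertex tournament $B$. The duality between the trace norm and the operator norm says that
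$$N\nu(B)=\max\{\langle W,B\rangle:\|W\|\le1\}.\tag{5}$$
The maximum is attained by a skew-symmetric $W$, since $W$ can be replaced by $(W-W^{\mathsf T})/2$.

**Lemma 3.6 (majority product).** *Let $B\in\mathcal I_{r,1}$ have $N\ge2$ vertices. Let $M$ and $k\ge rM$ be odd, and let $n\ge N^M$. Then*
$$U(k,M,n)\ge\frac{\nu(B)^M}{M\lceil\log n\rceil}.$$

*Proof.* Let $\pi_1,\dots,\pi_r$ be a unit-margin witness for $B$. On $V(B)^M$, form $M$ groups of $r$ voters. Voter $j$ of group $i$ ranks the tuples by their $i$th coordinate, according to $\pi_j$. Ties are broken by one fixed linear order when $j$ is odd, and by its reverse when $j$ is even. Each group contributes $\pm1$ to every pair, so all margins are at most $M$.

Pad the profile to $k$ voters. Then add alternatives one at a time until there are $n$, placing each first for $(k+1)/2$ voters and last for the others. The majority tournament $T$ lies in $\mathcal I_{k,M}$.

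Choose a skew-symmetric maximizer $W$ in (5). Its diagonal is zero, so $W^{\otimes M}$ is supported on pairs of tuples that differ in every coordinate. On these pairs,
$$T(x,y)=\sum_{I\subseteq[M]}\widehat{\mathrm{Maj}}_M(I)\prod_{i\in I}B(x_i,y_i).$$
The entries of $W$ sum to zero, so only $I=[M]$ contributes to $\langle W^{\otimes M},T\rangle$. By (2),
$$|\langle W^{\otimes M},T\rangle|\ge\frac{(N\nu(B))^M}M.$$
A unit-margin witness with $K$ voters has margin matrix $T$. Lemma 2.1 then bounds the left side by $K\lceil\log n\rceil N^M$. $\blacksquare$

**Lemma 3.7 (building blocks).** *(a) For $L\ge1$, the transitive tournament on $2^L$ vertices has $\nu\ge L/4$.*

*(b) If $h\ge8$ and $s$ are integers with $3^s\ge4h$, then some $B\in\mathcal I_{6h+3,1}$ on $81^s$ vertices has $\nu(B)\ge hs/2$.*

Part (a) follows from (3) and (5) with $W=H/4$. Part (b), which gives the correct dependence on $k$, is proved in Appendix A.

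*Proof of Theorem 3.4.* The hypothesis gives $\log n\ge7M$.

For the upper bound, use Lemma 3.5, in which the first term is at most the second. We have $\binom{2k}M\le(2ek/M)^M$ and
$$\binom{\ell+M-2}{M-1}=\frac M{\ell+M-1}\binom{\ell+M-1}M\le\frac M{\log n}\Big(\frac{2e\log n}M\Big)^M.$$
Hence
$$U(k,M,n)\le\frac{4M^2}{\log n}\Big(\frac{8e^2k\log n}{M^2}\Big)^M.$$
The bound follows from $4M^2\le4^M$ and $32e^2<240$.

For the lower bound, we choose $B$ according to the size of $k/M$.

- If $k<51M$, use Lemma 3.7(a) with $L=\lfloor\log n/M\rfloor$. Then $r=1$, $N^M\le n$, and $\nu(B)\ge\log n/(8M)$.
- If $k\ge51M$, use Lemma 3.7(b) with $h=\lfloor(k/M-3)/6\rfloor$ and $s=\lfloor\log n/(7M)\rfloor$. Here $h\ge\max\{8,k/(8M)\}$ and $(6h+3)M\le k$. The hypothesis on $n$ gives $s\ge\log(k/M)$, so $3^s\ge4h$. Finally, $81^{sM}\le n$ and $s\ge\log n/(14M)$.

In both cases $\nu(B)\ge k\log n/(408M^2)$. Apply Lemma 3.6, noting that $M\lceil\log n\rceil\le2^M\log n$. $\blacksquare$

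In terms of committees, the exponent of $\log n$ is set by the widest majority alone. For a fixed bound on the margins, the size of the original committee affects only the coefficient.

### 3.4 The margin hierarchy is strict

**Theorem 3.8.** *(a) For odd $M\le k$ and odd $M'\le k'$, we have $\mathcal I_{k,M}\subseteq\mathcal I_{k',M'}$ if and only if $k\le k'$ and $M\le M'$.*

*(b) Fix odd $M<k$. For almost all $k$-voter profiles, every witness for the majority tournament with margins at most $M$ has $\Omega\big((\log n)^{\max\{2,\,k/M-1\}}\big)$ voters.*

*Proof.* (b) Suppose that a linear form $\sum_iw_iz_i$ satisfies (1) for $\mathrm{Maj}_k$. Averaging over the vectors with $\sum_iz_i=1$ gives $\sum_iw_i\ge k$. This sum is the value at the all-ones vector, so $\rho\ge k$. Thus $\deg_M(\mathrm{Maj}_k)\ge3$. A witness with margins at most $M$ has spread at most $M$, so Theorem 3.1 shows that its number of voters is $K=\Omega(\log^2n)$.

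In particular, $K>M$ for large $n$. We may take $K$ odd: otherwise all margins are even, and deleting one voter leaves a witness with margins at most $M$. Lemma 3.5 then gives $\operatorname{um}(T)=O(K^M(\log n)^{M-1})$. Theorem 3.1 with $\rho=1$, together with (2), gives $\operatorname{um}(T)=\Omega((\log n)^{k-1})$. Comparing these bounds gives the second exponent.

(a) Padding proves sufficiency. If $M>M'$, part (b) gives a tournament in $\mathcal I_{M,M}\subseteq\mathcal I_{k,M}$ that lies outside $\mathcal I_{k',M'}$. It remains to find, for $k=2h+1>k'$, a tournament in $\mathcal I_{k,1}$ that is not $k'$-inducible.

Every sequence of more than $r^2$ distinct numbers has a monotone subsequence of length $r+1$ (Erdős and Szekeres 1935). Applying this repeatedly, choose a finite set $X$ so large that any $k'$ linear orders on it admit a sequence $x_0,\dots,x_{2h}$ that is monotone in each of them. Let $Y$ be the family of $h$-element subsets of $X$. Start with a linear order of $X\cup Y$ that puts $Y$ above $X$. Obtain $T$ by reversing the arc between $x$ and $y$ whenever $x\in y$.

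Number the elements of each $y\in Y$ from $1$ to $h$. For each $i$, the pairs $(x,y)$ in which $x$ is the $i$th element of $y$ form a layer. Apply Lemma 2.3 to these $h$ layers, with an order $\sigma$ that puts $X$ above $Y$. Together with the starting order, this gives a unit-margin witness with $2h+1$ voters.

Suppose that $T$ had a witness with $k'$ voters. Choose $x_0,\dots,x_{2h}$ as above, and put $y=\{x_1,x_3,\dots,x_{2h-1}\}$. As $i$ increases, $T(x_i,y)$ changes sign $2h$ times. Each change requires some voter to switch, and by monotonicity each voter switches at most once. Hence $k'\ge2h$, contradicting $k'\le k-2$. $\blacksquare$

For five voters, the polynomial $\sum_iz_i-2P_{\{1,2,3,4\}}(z)$ has degree $3$, has the sign of $\mathrm{Maj}_5$, and takes only the values $\pm1$ and $\pm3$. So $\deg_3(\mathrm{Maj}_5)=3$, and Lemma 2.4 realizes this polynomial as a margin matrix with $O(\log^3n)$ voters. Table 1 collects the results.

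| requirement on the witness | voters needed in the worst case |
|---|---|
| none | $5$ |
| spread at most $3$ | $\Theta(\log^2n)$ |
| margins at most $3$ | $\Omega(\log^2n)$ and $O(\log^3n)$ |
| unit margin | $\Theta(\log^4n)$ |

*Table 1. Witnesses for $5$-inducible tournaments on $n$ vertices, for large $n$.*

### 3.5 Counterexamples of nearly quadratic order

The tournaments of Theorem 3.4 with $M=k$ have order at least exponential in $k$. For large $k$, the two-voter conjecture fails much earlier.

**Theorem 3.9.** *For every $r\ge1$, some $(4r-1)$-inducible tournament $T$ on $2^{r+1}$ vertices has*
$$\operatorname{um}(T)\ge\frac{2^{r/2}}{2r(r+1)}.$$
*Consequently, for all large odd $k$, the two-voter conjecture has a counterexample on $O(k^2\log^4k)$ vertices.*

*Proof.* Let $X$ and $Y$ be disjoint copies of $\{0,1\}^r$. For each $i\le r$, Lemma 2.3 gives two voters with margin $2$ on the pairs $(x,y)\in X\times Y$ with $x_i=y_i=1$, and with ties on all other pairs. Given $1\le t\le r$, add $2t-1$ copies of an order that puts $Y$ above $X$. These at most $4r-1$ voters produce a tournament $T_t$ in which $x\to y$ exactly when $x\cdot y\ge t$.

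The $X\times Y$ matrix $W(x,y)=(-1)^{x\cdot y}$ has orthogonal rows, norm $2^{r/2}$ and entry sum $2^r$. On $X\times Y$,
$$W=1+\sum_{t=1}^r(-1)^t(1+T_t)=\varepsilon+\sum_{t=1}^r(-1)^tT_t,\qquad\varepsilon\in\{0,1\}.$$
Taking the inner product with $W$ shows that some $t$ has
$$|\langle W,T_t\rangle|\ge\frac{4^r-2^r}r\ge\frac{4^r}{2r}.$$
By Lemma 2.1, the left side is at most $\operatorname{um}(T_t)(r+1)2^{3r/2}$. This proves the bound.

For the consequence, take the least $r$ for which the bound exceeds $k+2$. Then $2^r=O(k^2\log^4k)$, and $4r-1\le k$ when $k$ is large. Pad the witness to $k$ voters. $\blacksquare$

## 4. Discussion and open problems

### 4.1 Between Arrow and McGarvey

If every outcome of a rule is a linear order, then one voter suffices at spread $1$. Theorem 3.1 forces $\deg_1(f)=1$, and hence $f(z)=\pm z_i$. This is the neutral case, for unbounded agendas, of Arrow's theorem in the form given by Wilson (1972). Allowing a bounded number of linear orders, combined by majority, admits the weighted majority rules and no others. Allowing arbitrarily many admits everything, by McGarvey's theorem. Theorem 3.1 describes the range in between: the largest majority dimension of the outcomes of a fixed rule always grows as an even power of $\log n$.

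### 4.2 Open problems

**Open problem 1 (intermediate margins).** We have not determined the exact exponent when the margins are capped at a value $M$ with $1<M<k$. The first case is the gap in Table 1. Our lower bounds use averaging, which does not retain the integrality of the margins. Is the true order for five voters and margins at most $3$ equal to $\log^3n$?

**Open problem 2 (small counterexamples).** What is the least order of a $k$-inducible tournament outside $\mathcal I_{k+2,1}$? Theorem 3.9 gives $O(k^2\log^4k)$. For $k=3$ the order is at least $13$ (Chindelevitch and Harutyunyan 2026b), and the examples given here are far larger.

## Appendix A. Unit-margin tournaments with large singular values

This appendix proves Lemma 3.7(b). Put $\omega=(-1+\sqrt{-3})/2$. For a function $g$ on $\mathbb F_3^t$, write
$$\tilde g(\xi)=\sum_xg(x)\,\omega^{\xi\cdot x}.$$
The characters diagonalize the matrix $g(x-y)$, so its singular values are the numbers $|\tilde g(\xi)|$.

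**Iterated triangles.** Identify $\mathbb F_3$ with $\{0,\pm1\}$. Let $c_t(x)$ be the first non-zero coordinate of $x\in\mathbb F_3^t$, with $c_t(0)=0$. The tournament $c_1(x-y)$ is a directed triangle, which three cyclically shifted orders produce with unit margin. Extending each of these orders lexicographically gives three voters with margin matrix $c_t(x-y)$.

The vectors $x$ whose first non-zero coordinate is in position $j$ contribute
$$(\omega^{\xi_j}-\omega^{-\xi_j})\prod_{i>j}(1+\omega^{\xi_i}+\omega^{-\xi_i})$$
to $\tilde c_t(\xi)$. This vanishes unless $j$ is the last non-zero position of $\xi$, in which case its modulus is $\sqrt3\cdot3^{t-j}$. For uniform $\xi$, that event has probability $2\cdot3^{j-1-t}$. Each $j\in[t]$ therefore contributes exactly $\gamma=2/\sqrt3$ to $\mathbb E|\tilde c_t(\xi)|$.

**The tournament.** Put $t=2s$. Choose $t\times t$ matrices $R_1,\dots,R_h$ over $\mathbb F_3$ whose pairwise differences are invertible. Multiplications by $h$ distinct elements of the field of order $3^t$ will do. For $a,b\in\mathbb F_3^t$, define
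$$\tau(a,b)=-c_{2t}(a,b)+2\sum_{i=1}^hc_t(a)\,\mathbf 1[b=R_ia].$$
If $a\ne0$, then $c_{2t}(a,b)=c_t(a)$ and at most one indicator is non-zero. If $a=0$, the sum vanishes. Thus $\tau$ is odd and equals $\pm1$ away from the origin. It follows that $B(x,y)=\tau(x-y)$ is a tournament on $3^{2t}=81^s$ vertices.

Three voters produce the first term of $\tau$. For the $i$th term of the sum, partition the vertices into the cosets of the subspace $\{(a,R_ia)\}$. Identify each coset with $\mathbb F_3^t$ by its first component. For each of the three orders that produce $c_t$, take two voters who use that order inside every coset and who list the cosets in opposite orders. These six voters produce the $i$th term exactly. Hence $B\in\mathcal I_{6h+3,1}$.

**The singular values.** Let $\xi,\eta\in\mathbb F_3^t$ be independent and uniform, and put $X_i=\tilde c_t(\xi+R_i^{\mathsf T}\eta)$. Then
$$\tilde\tau(\xi,\eta)=-\tilde c_{2t}(\xi,\eta)+2\sum_{i=1}^hX_i.$$
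By the choice of the $R_i$, the vectors $\xi+R_i^{\mathsf T}\eta$ are uniform and pairwise independent. Let $E_i$ be the event that the last $s$ coordinates of the $i$th vector vanish. The calculation for $c_t$ gives
$$\Pr(E_i)=3^{-s},\qquad\mathbb E\big[|X_i|\mathbf 1_{E_i}\big]=\gamma s,\qquad\mathbb E|X_i|=2\gamma s,\qquad\mathbb E|\tilde c_{2t}|=4\gamma s.$$

We have the pointwise inequality
$$\Big|\sum_iX_i\Big|\ge\sum_i\mathbf 1_{E_i}\Big(|X_i|-\sum_{j\ne i}|X_j|\Big).$$
Indeed, it is the triangle inequality when exactly one $E_i$ occurs, and otherwise its right side is at most $0$. Taking expectations, and using pairwise independence and $3^s\ge4h$, we obtain
$$\mathbb E\Big|\sum_iX_i\Big|\ge h\gamma s-h^2\,3^{-s}\cdot2\gamma s\ge\frac{h\gamma s}2.$$
Since $h\ge8$ and $\gamma>1$, we conclude that
$$\nu(B)=\mathbb E|\tilde\tau|\ge\gamma s(h-4)\ge\frac{hs}2.\qquad\blacksquare$$
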